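# Nearly Optimal Circuits for the Reachability and Shortest-Path Problems on a Planar Network

Claude

*Autonomous unpublished manuscript*

## *Abstract*

Single-source path problems on a fixed planar network with $n$ nodes are considered, the operations being prescribed independently of the data. Nested dissection solves these problems with $O(n^{3/2})$ triple-operations. It is shown that directed reachability, and hence the bottleneck-path problem, can be solved by monotone circuits of size $O(n\log^4 n)$. For shortest paths with direction-dependent and possibly negative spans, on the other hand, nested dissection is shown to be optimal among all $(\min,+)$-circuits, within a polylogarithmic factor, on every planar network. On the square grid, $\Omega(n^{3/2}/\log^7 n)$ gates are necessary. The same lower bound holds for triple-operation algorithms which merely decide reachability.

## 1. *Introduction*

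Many methods for path problems on a network are fixed sequences of triple-operations $a_{ij}:=\min(a_{ij},a_{ik}+a_{kj})$. Nakamori and Iri [1] showed that such a sequence is correct exactly when it enumerates all the elementary paths, and they found the shortest correct sequences for complete, tree-structured, cascade and star networks. In their theory the reachability problem of Warshall [2] and the shortest-path problem of Floyd [3] are the same problem. The theory leaves open what the optimum is on other networks, and whether anything is lost by admitting triple-operations only.

The present paper answers both questions, up to logarithmic factors, for planar networks. On these, Gaussian elimination in a nested-dissection order [4], [5], [6] gives all the distances with $O(n^2\log n)$ triple-operations, which is nearly the number of outputs. The problem of interest is therefore that with a single source, for which the same method takes $O(n^{3/2})$ operations.

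This order of growth is best possible among elimination orders on a grid [7] (see also [8]). Lower bounds are also known for fixed sequences of relaxations of single arcs [9], [10], and for $(\min,+)$-circuits in other settings [11]. Programs which branch on the data run in nearly linear time [12], [13]. As far as we know, however, the exponent $3/2$ had been neither improved for monotone Boolean circuits nor proved necessary for arbitrary $(\min,+)$-circuits.

In §2, algorithms and circuits are defined. In §3, it is proved that *on every planar network, directed reachability from a source is decided by a monotone circuit of size $O(n\log^4n)$* (Theorem 5). The construction rests on a monotone circuit of size $O(k^2\log k)$ for the product of two staircase matrices of order $k$. The Monge property of planar paths and its use on a hierarchy of blocks are taken from [12] and [14].

In §4, the shortest-path problem is shown to behave differently. A quantity $\gamma(G)$, equal to $n^{3/2}$ for the square grid, is defined in terms of grid minors. *Every $(\min,+)$-circuit which is correct for all spans without negative closed paths has size $\Omega(\gamma(G)/\log^7n)$, and on planar networks nested dissection needs only $O(\gamma(G)\log^4n)$ triple-operations* (Theorems 8 and 9). Thus triple-operations are nearly optimal for Floyd's problem, whereas for Warshall's problem they can lose a factor of almost $\sqrt n$.

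## 2. *Algorithms and Circuits*

A *network* $G$ is a connected graph with $n\ge2$ nodes and without loops or parallel branches. One node $s$ is the *source*. Each branch $\{i,j\}$ carries two opposite *arcs*, with real *spans* $d_{ij}$ and $d_{ji}$ which need not be equal. Paths run along arcs, and a path is *elementary* if its nodes are distinct. The spans form a *distance matrix* if no closed path has negative span. The diagonal entries are $0$, and the entries for non-adjacent nodes are $\infty$.

We write $\langle i\,{}^{k}\,j\rangle$ for the triple-operation $a_{ij}:=\min(a_{ij},a_{ik}+a_{kj})$. An *algorithm* is a finite sequence of triple-operations, and its length is its *complexity*. It is *valid* if it transforms row $s$ of every distance matrix into the shortest distances from $s$.

An algorithm *generates* an elementary path if the path has a *parse tree*. This is a binary tree of subpaths, with the whole path as root and single arcs as leaves. Each inner vertex is a subpath from some $a$ to some $b$, split into its two children at some $x$. It is labelled by an occurrence of $\langle a\,{}^{x}\,b\rangle$ which comes later than the labels of its children.

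By [1, Theorems 1 and 2], an algorithm which generates every elementary path from $s$ is valid. The converse holds even if the algorithm is only required to decide reachability, that is, to be correct for spans $0$ and $\infty$. To see this, give span $0$ to the arcs of one path and $\infty$ to all other arcs.

A *circuit* is an acyclic arrangement of inputs and two-operand gates, whose total number is its *size*. We consider two kinds.

(a) A *$(\min,+)$-circuit* has the spans and real constants as inputs, and gates $\min$ and $+$. It is *valid* if it outputs the shortest distances from $s$ for every distance matrix. On a planar network, a valid algorithm of complexity $t$ gives a valid circuit of size $O(n+t)$.

(b) A *monotone circuit* has Boolean variables and constants as inputs, and gates $\wedge$ and $\vee$. It *decides reachability* if, given one bit for each arc, it tells for each node whether that node can be reached from $s$ along arcs with bit $1$.

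Relations are identified with Boolean matrices, and $AB$ denotes the Boolean product. Inside an order estimate, a logarithm is taken to be at least $1$.

## 3. *Monotone Circuits for Reachability*

3.1. *Products of staircase matrices.* The product of two arbitrary Boolean matrices of order $k$ requires $k^3$ monotone gates [15]. We call $(A,B)$ a *staircase pair* if $A(a,x)$ is nondecreasing in $a$ and nonincreasing in $x$, and $B(x,b)$ is nondecreasing in both arguments.

*Theorem 1. There is a monotone circuit of size $O(k^2\log k)$ which computes $AB$ for every staircase pair of order $k$.*

*Proof:* By padding, let $k$ be a power of $2$, with indices $0,\dots,k-1$. Extend $A$ and $B$ to all integers $a,b$, by zero for negative values and by repeating the last row or column for large values. All the tables below are needed only for $\alpha,\beta\in[-2k,2k]$.

*Step 1: slow pairs.* Let $wq=k$. A staircase pair $F(\alpha,i)$, $H(i,\beta)$, with $0\le i<q$, is called *$w$-slow* if
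$$F(\alpha+w,i+1)\le F(\alpha,i),\qquad H(i,\beta+w)\le H(i+1,\beta).$$
For a set $X$ of indices put $C_X(\alpha,\beta)=\bigvee_{i\in X}F(\alpha,i)\wedge H(i,\beta)$. Let $M<q$ be a power of $2$, and let $X$ be a residue class modulo $M$, the union of two classes $X_0,X_1$ modulo $2M$. Let $\alpha^+,\beta^+$ be $\alpha,\beta$ rounded up to multiples of $wM$. Then
$$C_X(\alpha,\beta)=\bigvee_{e=0,1}\ C_{X_e}(\alpha^+,\beta)\wedge C_{X_e}(\alpha,\beta^+).\tag{3.1}$$

The left side clearly implies the right. Conversely, suppose that $i,j\in X_e$ and
$$F(\alpha^+,i)=H(i,\beta)=F(\alpha,j)=H(j,\beta^+)=1.$$
If $i\le j$, then $F(\alpha,i)=1$, and $i$ is a witness for the left side. Otherwise $i-M\ge j+M$. Slowness gives $F(\alpha,i-M)=1$ and $H(j+M,\beta)=1$, so that $i-M\in X$ is a witness.

We apply (3.1) for $M=1,2,4,\dots$. For $M=1$ there are $O(k^2)$ values to compute. For $M\ge2$ there are $M$ classes, but only those pairs are needed in which $\alpha$ or $\beta$ is a multiple of $wM/2$. This makes $O(k^2/w)$ values for each $M$. For $M=q$ each value is a single conjunction. Hence a $w$-slow product costs
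$$O\bigl(k^2+(k^2/w)\log k\bigr).\tag{3.2}$$

*Step 2: shearing.* For $w=1,2,4,\dots,k$ put $\phi_w(x)=w\lfloor x/w\rfloor$ and
$$D_w(\alpha,\beta)=\bigvee_x A(\alpha-\phi_w(x),x)\wedge B(x,\beta+\phi_w(x)).$$
Then $D_k=AB$, while $D_1$ is a $1$-slow product.

Let $w=2t$, and fix $\alpha,\beta$. Write $A_x$ and $B_x$ for the two factors in $D_w(\alpha,\beta)$. The sequence $A_x$ is nonincreasing and $B_x$ is nondecreasing. Divide the values of $x$ into *blocks* $[wi,wi+w)$, and put
$$E_0=\bigvee_i A_{wi}\wedge B_{wi+t-1},\qquad E_1=\bigvee_i A_{wi+t}\wedge B_{wi+w-1}.$$
As functions of $(\alpha,\beta)$, both are $w$-slow products. We claim that
$$D_w(\alpha,\beta)=\bigl(E_0\wedge D_t(\alpha,\beta)\bigr)\vee\bigl(E_1\wedge D_t(\alpha+t,\beta-t)\bigr).\tag{3.3}$$

For $x$ in the first half of a block, $A_x\wedge B_x$ is a term of $D_t(\alpha,\beta)$ and implies $E_0$. For $x$ in the second half, it is a term of $D_t(\alpha+t,\beta-t)$ and implies $E_1$. So the left side implies the right. For the converse, two cases remain to be examined.

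Suppose that $E_0=1$ through block $j$, and that $D_t(\alpha,\beta)=1$ through an $x$ in the second half of block $i$. The latter gives $A_x=1$, and $B_y=1$ for all $y$ in later blocks. If $j\le i$, then $B_x=1$. If $j>i$, then $A_y=B_y=1$ for $y=wj$.

Suppose that $E_1=1$ through block $j$, and that $D_t(\alpha+t,\beta-t)=1$ through an $x$ in the first half of block $i$. The latter gives $B_x=1$, and $A_y=1$ for all $y$ in earlier blocks. If $j\ge i$, then $A_x=1$. If $j<i$, then $A_y=B_y=1$ for $y=wj+w-1$.

This proves (3.3). The shifts in (3.3) add up to less than $k$, so the stated range of $\alpha,\beta$ suffices. Summing (3.2) over $w$ gives $O(k^2\log k)$. ■

3.2. *Monge relations.* A relation $T$ between two linearly ordered sets is *Monge* if
$$T(a,b),\quad T(a',b'),\quad a\le a',\quad b\ge b'\qquad\text{imply}\qquad T(a,b')\ \text{ and }\ T(a',b).$$
This property is preserved by restriction and by reversal of both orders.

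*Theorem 2. Let $A\subseteq I\times X$ be arbitrary and let $B\subseteq X\times J$ be Monge. Suppose that two of the sets $I,X,J$ have at most $\ell$ elements, and the third at most $k$, where $k\ge\ell$. A monotone circuit of size $O(k\ell\log k)$ computes a relation $C\supseteq AB$ which is contained in every Monge relation containing $AB$. If $A$ is also Monge, then $C=AB$.*

*Proof:* We may cut the largest set into intervals of at most $\ell$ elements and take the union of the results. So let all three sets have at most $\ell$ elements. With $O(\ell^2)$ gates, delete all pairs involving an $x\in X$ which lacks a partner in $I$ or in $J$. This leaves $AB$ unchanged and $B$ Monge.

Put
$$A^+(a,x)=\bigvee_{a_1\le a,\ x_1\ge x}A(a_1,x_1),\qquad B^+(x,b)=\bigvee_{x_2\le x,\ b_2\ge b}B(x_2,b_2).$$
These take $O(\ell^2)$ gates, and they form a staircase pair when $J$ is reversed. Compute $C^+=A^+B^+$ by Theorem 1.

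We claim that $C^+(a,b)$ holds exactly when $AB$ contains a pair $(a_1,b_1)$ with $a_1\le a$ and $b_1\ge b$. One direction is clear. For the other, let $A(a_1,x_1)$ and $B(x_2,b_2)$ hold, with $a_1\le a$, $x_1\ge x_2$ and $b_2\ge b$. Take a partner $b_1\in J$ of $x_1$. Either $b_1\ge b_2$, or the Monge property gives $B(x_1,b_2)$. The claim follows in both cases.

Reversing all three orders, we obtain $C^-(a,b)$, which holds exactly when $AB$ contains a pair $(a_2,b_2)$ with $a_2\ge a$ and $b_2\le b$. Let $C(a,b)$ say that $C^+(a,b)$ and $C^-(a,b)$ hold and that row $a$ of $A$ and column $b$ of $B$ are nonempty. Then $C\supseteq AB$.

Let $T\supseteq AB$ be Monge, and let $C(a,b)$ hold. Then $T$ contains pairs $(a,b_0)$ and $(a_0,b)$. Comparing $(a,b_0)$ with $(a_1,b_1)$ and with $(a_2,b_2)$, we find that row $a$ of $T$ has an entry in a column $\ge b$ and an entry in a column $\le b$. Comparing $(a_0,b)$ with the former if $a_0\ge a$, and with the latter otherwise, gives $T(a,b)$.

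Finally, a product of two Monge relations is Monge. Indeed, let $(a,b)$ and $(a',b')$ have witnesses $x$ and $x'$, where $a\le a'$ and $b\ge b'$. Use the property of $A$ if $x\ge x'$, and that of $B$ if $x\le x'$. ■

3.3. *Disc relations.* Let $Z$ be a cyclically ordered set of $k$ *ports*, each an *entrance* or an *exit*, and let $R$ be a relation from entrances to exits. Two pairs of ports *cross* if their four members are distinct and alternate in the cyclic order.

An interval $W$ of $Z$ is *closed* if $a\in W$ and $R(a,b)$ imply $b\in W$. Let $\bar R$ consist of the entrance-exit pairs $(a,b)$ such that every closed interval containing $a$ contains $b$. We call $R$ a *disc relation* if $R=\bar R$. Since $\bar R$ has the same closed intervals as $R$, it is always a disc relation.

Let $U$ be an interval of $Z$, and let $V=Z\setminus U$. A *gluing* of $U$ is a bijection $\mu$ from the exits of $U$ onto the entrances of $U$, no two of whose pairs cross. A *chain* is a sequence of steps of the form $R\,\mu\,R\cdots\mu\,R$, with at least one step $R$. We denote by $R^\mu$ the relation on $V$ given by chains. For a set $\Sigma$ of entrances of $V$, we denote by $\Sigma^\mu$ the set of exits of $U$ at which a chain from $\Sigma$ ends.

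*Theorem 3.*

(a) *$R$ is a disc relation if and only if $(a,d)\in R$ whenever $(a,b),(c,d)\in R$ cross.*

(b) *If $R$ is a disc relation, so is $R^\mu$.*

(c) *A monotone circuit of size $O(k^2\log^2k)$ computes $\bar R$ from $R$.*

*Proof:* (a) Let $(a,b),(c,d)\in R$ cross. A closed interval containing $a$ contains $b$, hence $c$ or $d$, hence $d$. This proves necessity.

Conversely, assume the crossing condition, and let $(a,b)\notin R$. Let $W(a,b)$ be the smallest interval which avoids $b$ and contains $a$ and all the exits related to $a$. Any other entrance $c$ in it lies between $a$ and such an exit $e$. If $R(c,d)$ held for some $d\notin W(a,b)$, then $(a,e)$ and $(c,d)$ would cross. This would give $R(a,d)$, a contradiction. So $W(a,b)$ is closed, and $(a,b)\notin\bar R$.

(b) Some pair $(x,y)$ of $\mu$ consists of adjacent ports, and the pairs can be glued one at a time. So let $\mu$ consist of this pair alone, and let $(a,b)\notin R^\mu$.

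If $(a,x)\notin R$, take $W=W(a,b)$. Neither $x$ nor $y$ is an end of $W$, so $W$ contains both or neither. If $(a,x)\in R$, then $(y,b)\notin R$, and we take the interval $W=W(a,b)\cup W(y,b)$, which contains both. In either case $W\setminus\{x,y\}$ is closed for $R^\mu$, contains $a$ and avoids $b$.

(c) The statement that an interval is not closed is a disjunction over $O(1)$ rectangles of the matrix $R$. The entry $\bar R(a,b)$ is a conjunction of such statements over $O(1)$ rectangles of the table indexed by the two ends of the interval. In either table, $O(k^2\log^2k)$ gates evaluate all the rectangles whose sides are powers of $2$, and every rectangle is a union of four of these. ■

By (a), the restriction of a disc relation to $I\times J$, for disjoint intervals $I$ and $J$, is Monge when the two intervals are read in opposite senses. Either sense may be prescribed for one of them.

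*Theorem 4. For fixed $Z$, $U$ and $\mu$, a monotone circuit of size $O(k^2\log^2k)$ computes $R^\mu$ and $\Sigma^\mu$ from any disc relation $R$ and any set $\Sigma$. The gates computing $R^\mu$ do not use $\Sigma$.*

*Proof:* We combine two reductions.

*Reduction 1: from $k$ ports to $2|U|$ ports.* Replace $V$ by a mirror image $U'=\{z':z\in U\}$, so that the pairs $\{z,z'\}$ do not cross. Let $z'$ be an entrance exactly when $z$ is an exit. For $z\in U$, for an exit $x\in U$ and for an entrance $y\in U$, define sets of *representatives* by
$$\operatorname{rep}(z)=\{z\},\qquad \operatorname{rep}(x')=\{a\in V:R(a,x)\},\qquad \operatorname{rep}(y')=\{b\in V:R(y,b)\}.$$
Let $S_0$ consist of the pairs of $R$ inside $U$, the pairs $(x',x)$ with $\operatorname{rep}(x')\ne\emptyset$, and the pairs $(y,y')$ with $\operatorname{rep}(y')\neq\emptyset$. Compute $S=\overline{S_0}$ by Theorem 3(c). We claim that
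$$S(u,v),\quad a\in\operatorname{rep}(u),\quad b\in\operatorname{rep}(v)\qquad\text{imply}\qquad R(a,b).\tag{3.4}$$

Suppose not. Then some interval $W$, closed for $R$, contains $a$ and avoids $b$. Put $T=W\cap U$. There are three cases.

- $T$ is an initial or final part of $U$, possibly empty. Take the interval $T\cup T'$. If $u=x'$ then $x\in T$, and if $v=y'$ then $y\notin T$, because $W$ is closed.
- $W\subseteq U$. Take $W$ itself. Here $u=a$, and $\operatorname{rep}(y')=\emptyset$ for every entrance $y\in W$.
- $Z\setminus W\subseteq U$. Take the complement of $Z\setminus W$ in $U\cup U'$. Here $v=b$, and $\operatorname{rep}(x')=\emptyset$ for every exit $x\notin W$.

In each case the interval taken is closed for $S_0$, contains $u$ and avoids $v$. This contradicts $S(u,v)$, and (3.4) is proved.

A chain of $R$ which starts in $V$ and enters $U$ gives a chain of $S_0$. By (3.4), a chain of $S$ gives a chain of $R$ when its ends are replaced by representatives. Hence $\Sigma^\mu$ is unchanged if $R$ is replaced by $S$ and $\Sigma$ by $\{x':\operatorname{rep}(x')\cap\Sigma\ne\emptyset\}$. For the same reason, identifying $U'$ with $U$ and denoting restrictions by subscripts, we have
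$$R^\mu=R_{VV}\cup R_{VU}\,S^\mu R_{UV}.\tag{3.5}$$

It remains to evaluate (3.5) from $S^\mu$. Repeated halving of a linearly ordered set of at most $k$ elements partitions its off-diagonal pairs into blocks $I\times J$, where $I$ and $J$ are disjoint intervals. There are $O(\log k)$ levels, and level $j$ has $O(2^j)$ blocks of side $O(k/2^j)$.

For each block of $U$, the relations $R_{VI}$ and $(S^\mu)_{IJ}$ are Monge, the latter by Theorem 3(b). Theorem 2 gives their product exactly, and the union of these products is $E=R_{VU}S^\mu$.

For each block of $V$, the relation $R_{UJ}$ is Monge, and $(R^\mu)_{IJ}$ is a Monge relation containing $E_{IU}R_{UJ}$. Theorem 2 gives a relation between this product and $(R^\mu)_{IJ}$. By (3.5), adding $R_{VV}$ to these relations gives $R^\mu$ exactly.

Each level costs $O(k^2\log k)$, so the reduction costs $O(k^2\log^2k)$.

*Reduction 2: splitting the gluing.* Let $\mu$ have $p\ge2$ pairs. An interval which is a union of $q\ge2$ pairs has a proper subinterval which is a union of at least $q/2$ pairs: either its two ends are paired, or it splits into two such unions. Descending in this way, we find an interval $U_1\subset U$ which is a union of $p_1$ pairs, with $p/3<p_1\le2p/3$.

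Let $\mu_1$ consist of these pairs and $\mu_2$ of the remaining $p_2$ pairs. The set $U_2=U\setminus U_1$ is an interval of $Z\setminus U_1$, and $R^\mu=(R^{\mu_1})^{\mu_2}$. The set $\Sigma^\mu\cap U_2$ is obtained from $R^{\mu_1}$, $\mu_2$ and $\Sigma$. After that, $\Sigma^\mu\cap U_1$ is obtained from $R$, $\mu_1$ and $\Sigma\cup\mu_2(\Sigma^\mu\cap U_2)$.

Let $t(p)$ be the cost for $p$ pairs and $4p$ ports. We apply Reduction 2, and then Reduction 1 to each of the two resulting problems. This gives
$$t(p)\le t(p_1)+t(p_2)+O(p^2\log^2p).$$
Since $p_1^2+p_2^2\le\frac59p^2$ and $t(1)=O(1)$, we have $t(p)=O(p^2\log^2p)$. One initial use of Reduction 1 finishes the proof. ■

*Remark 1.* The glued ports need not form an interval, provided that the pairs do not cross and that no pair separates two unglued ports. Cut the circle next to an unglued port. Append a mirror copy $V'$ of the unglued ports, and then a copy $V''$ in the original order. Glue each $z\in V$ to $z'$, and relate $z'$ and $z''$ in the appropriate direction. This reduces the problem to Theorem 4 with at most $3k$ ports, and it yields all the exits reached, including those in $V$.

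3.4. *Planar networks.* We use the separator theorem [16] in the following form. A planar graph with $n$ nodes and nonnegative node weights has a set of $O(\sqrt n)$ nodes whose removal leaves only components of at most half the total weight. By taking a union, two weightings can be treated at once.

*Theorem 5. For every planar network with $n$ nodes and every source, there is a monotone circuit of size $O(n\log^4n)$ which decides reachability.*

*Proof:* Embed $G$ in the sphere. Replace each node by a path of copies of degree at most $3$, respecting the embedding, and subdivide each original branch by a new node. Attach a new node $r$ of degree $1$ to a copy of $s$, allowing for it in the degree bound. The resulting connected plane graph $H$ has $O(n)$ nodes and maximum degree at most $3$.

Draw each branch of $H$ as two parallel arcs, and each node other than $r$ as a small disc with one port for each incident arc. At a copy of a node of $G$, relate every entrance to every exit. At a subdividing node, take the two through pairs, each being present when the corresponding input bit is $1$. These are disc relations. It suffices to find the exits reached from the arc leaving $r$.

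*Regions.* For a set $X$ of nodes, let $\delta X$ be the set of branches leaving it. Call $X$ a *region* if $r\notin X$ and both $X$ and its complement are connected. The complement then lies in one face of the subgraph induced by $X$. Removing this face from the sphere and thickening the rest slightly gives a disc whose boundary is crossed exactly by $\delta X$. Let $R_X$ be the reachability relation inside $X$ between the ports of this disc.

Suppose that a region $X$ is partitioned into regions and single nodes $Y_1,\dots,Y_m$ whose relations are disc relations. Put $K_X=\sum_i|\delta Y_i|$. The discs of the parts are disjoint and lie in the disc of $X$. Join them into one disc by thin corridors running beside the branches of a spanning tree of the parts. All their ports lie on the boundary of this disc, and pairs belonging to different parts do not cross. So the union of the $R_{Y_i}$ is a disc relation.

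The arcs between the parts are disjoint curves outside this disc, and the arcs of $\delta X$ lead from it to the outside of the disc of $X$. We are therefore in the situation of Remark 1. Hence $R_X$ is a disc relation, and it is computed with $O(K_X^2\log^2n)$ gates. Within the same bound, the reached entrances of $X$ determine the reached ports of all the parts.

It thus suffices to partition the region of all nodes other than $r$ recursively, down to single nodes, in such a way that
$$\sum_XK_X^2=O(n\log^2n).\tag{3.6}$$
The relations are then computed upwards, and the reached ports downwards.

*Dissection.* We first construct a tree of connected sets, called *pieces*, which need not be regions. The top piece consists of all nodes other than $r$. From a piece $Z$ with $|Z|\ge2$, remove a nonempty set of $O(\sqrt{|Z|})$ nodes so that each remaining component has at most half the nodes of $Z$ and meets at most half the branches of $\delta Z$. The children of $Z$ are these components and the removed single nodes.

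There are $O(n)$ pieces, and the depth is $O(\log n)$. For the children $Y$ of $Z$ we have
$$|\delta Y|\le\tfrac12|\delta Z|+O(\sqrt{|Z|}),\qquad L_Z:=\sum_Y|\delta Y|\le|\delta Z|+O(\sqrt{|Z|}).$$
Therefore $\sum_Y|\delta Y|^2\le\frac34|\delta Z|^2+O(|Z|)$. Summation over $Z$ gives $\sum_Z|\delta Z|^2=O(n\log n)$, and hence
$$\sum_ZL_Z^2=O(n\log n).\tag{3.7}$$

*Filling the holes.* For a piece $Y$, let its *filling* $\hat Y$ be the complement of the component of $r$ in $H-Y$. This is a region, $\delta\hat Y\subseteq\delta Y$, and filling preserves inclusion. For disjoint pieces $Y$ and $Z$,
$$\hat Y\cap\hat Z=\emptyset,\quad\text{or}\quad\hat Y\subseteq\hat Z\setminus Z,\quad\text{or}\quad\hat Z\subseteq\hat Y\setminus Y.\tag{3.8}$$
Indeed, suppose that $Y$ lies in a component $C$ of $H-Z$ not containing $r$. The complement of $C$ is connected, contains $r$ and avoids $Y$, so $\hat Y\subseteq C$. If neither this nor the symmetric case occurs, then $\hat Y$ is a connected set which avoids $Z$ and meets the component of $r$ in $H-Z$. It therefore lies in that component.

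Thus any two fillings are disjoint or nested. Partition each filling $X$ into its maximal proper subfillings and the remaining nodes. A remaining node has filling $X$, so by (3.8) there is at most one.

Write each of these subfillings as $\hat Y$, with the piece $Y$ as high in the tree as possible. The parent $Z$ of $Y$ then meets $X$ and satisfies $\hat Z\supseteq X$. By (3.8), two disjoint pieces cannot both have these properties. So only $O(\log n)$ parents occur for a given $X$.

Let $L_{Z,X}$ be the sum of $|\delta Y|$ over those children $Y$ of $Z$ which are used for $X$. The Cauchy-Schwarz inequality gives
$$K_X^2=O(\log n)\Bigl(1+\sum_ZL_{Z,X}^2\Bigr).$$
Each $Y$ is used for at most one $X$, so $\sum_XL_{Z,X}\le L_Z$. Now (3.6) follows from (3.7). ■

*Remark 2.* Replace $\wedge,\vee$ by $\min,\max$, and the constants $0,1$ by $-\infty,+\infty$. Since comparison with a threshold commutes with the gates, the same circuit computes the bottleneck capacities from $s$ to all the nodes, for arbitrary real arc capacities.

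## 4. *Optimal Algorithms for Shortest Paths*

4.1. *A lower bound for triple-operations on a cylinder.* Let $k$ be a large power of $2$, and put $\nu=6\log_2k$ and $m=20\nu+1$. The *cylinder* $\mathcal C_k$ has nodes $(c,y)$, where $c$ is taken modulo $mk$ and $0\le y\le2k$. Horizontal branches join $(c,y)$ to $(c+1,y)$, and vertical branches join $(c,y)$ to $(c,y+1)$.

We shall first find a long spiral no long part of which is generated, so that it can only be built up from its ends. We then count the operations needed for each turn. The second part is related to the arguments for relaxation sequences in [9].

*Theorem 6. An algorithm which generates every elementary path from $(0,0)$ to $(0,2k)$ in $\mathcal C_k$ has complexity $\Omega(k^3/\log k)$.*

*Proof:* Suppose that the complexity is $t\le\epsilon k^3/\log k$, for a sufficiently small constant $\epsilon>0$.

*Random spirals.* Call the intervals $[jk,(j+1)k)$ *links*. Choose $h_0,\dots,h_{m-1}$ independently and uniformly in the real interval $[0,k]$. Let $h$ be the continuous function of period $mk$ which is linear on each link and has $h(jk)=h_j$.

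A *level* is a multiple of $8$ in $[0,k]$. Given levels $z_0<\dots<z_r$, define $\zeta$ on $[0,rmk]$ as follows. In period $i$, for $0\le i<r$, it equals $z_i$ on the first $m-1$ links and rises linearly to $z_{i+1}$ on the last link. Put $\eta=h+\zeta$. The *spiral* consists of the horizontal arcs from $(u,\lfloor\eta(u)\rfloor)$ to $(u+1,\lfloor\eta(u)\rfloor)$, for $0\le u<rmk$, joined by vertical segments.

Say that a node $(c,y)$ *fits* $\eta$ at an integer $u$ if $c\equiv u\pmod{mk}$ and $|y-\eta(u)|\le3$. The slope of $\eta$ is at most $2$ in absolute value, so each node of the spiral fits $\eta$ at its own abscissa. Since $\eta(u+mk)\ge\eta(u)+8$, the spiral is elementary. Vertical segments in column $0$ extend it to an elementary path from $(0,0)$ to $(0,2k)$. The *width* of a subpath is its number of horizontal arcs.

For integers $u,u'$ with $1\le\ell=u'-u\le16k$, and for any reals $\theta,\theta'$, we have
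$$\Pr\bigl[|h(u)-\theta|\le3\bigr]=O(1/k),\qquad \Pr\bigl[|h(u)-\theta|\le3,\ |h(u')-\theta'|\le3\bigr]=O(1/(k\ell)).\tag{4.1}$$
The first holds because the linear form $h(u)$ in the $h_j$ has a coefficient at least $1/2$. For the second, it suffices to find a $2\times2$ minor of the two forms of absolute value $\Omega(\ell/k)$, and to condition on the other variables.

If $u,u'$ are in the same link, there is a minor $\ell/k$. If their links are neither equal nor adjacent, there is a minor at least $1/4$. If their links are adjacent, the forms are $\alpha h_{j-1}+(1-\alpha)h_j$ and $(1-\beta)h_j+\beta h_{j+1}$, with $\alpha+\beta=\ell/k$. The three minors then have sum $\alpha+\beta-\alpha\beta\ge\ell/(2k)$.

*Step 1: a spiral with no wide generated subpath.* For levels $z<z'$, let $\eta_{z,z'}$ be the function on $[0,(2m-1)k]$ obtained as above when the first two levels are $z$ and $z'$. Consider all occurrences $\langle a\,{}^{x}\,b\rangle$ in the algorithm, together with all $u_1<u_2<u_3$ such that $4k\le u_3-u_1\le16k$ and $a,x,b$ fit $\eta_{z,z'}$ at $u_1,u_2,u_3$. Let $\Phi(z,z')$ be the sum of $\min(u_2-u_1,u_3-u_2)$ over all these.

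The columns of $a,x,b$ allow at most two triples of abscissae. Let $\ell$ be the smaller gap. The larger gap is at least $2k$, so the value of $h$ at the remote abscissa is independent of its values at the other two. By (4.1), the three nodes fit with probability $O(1/(k^2\ell))$. Hence $\mathrm E\,\Phi(z,z')=O(t/k^2)$. Call $(z,z')$ *good* if $\Phi(z,z')<4k$. Each pair is good with probability $1-O(\epsilon/\log k)$.

Suppose that all pairs of consecutive levels of a spiral are good. Then no subpath of it of width at least $8k$ is generated. For otherwise, descend in the parse tree of that subpath, always to the wider child. We meet a subpath of width between $8k$ and $16k$, which lies, after a shift by whole periods, in the range of one function $\eta_{z_i,z_{i+1}}$. Continue until the width falls below $4k$. The children discarded on this last part of the descent have total width more than $4k$, and each contributes its width to $\Phi(z_i,z_{i+1})$. This is a contradiction.

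To choose the levels, start from $[0,k]$, and bisect an interval of length more than $8$ whenever the end pairs of both its halves are good. A given dyadic interval of length $8$ appears in the final partition if at most $2\log_2k$ specified pairs are good. This fails with probability $O(\epsilon)$. By Markov's inequality, with probability at least $1/2$, at least half of these intervals appear. The division points are then the levels of a spiral with $r\ge k/16$, and all their consecutive pairs are good.

*Step 2: few operations do not suffice for one turn.* Cut the algorithm into *windows* of $w=\lfloor\epsilon k^2\rfloor$ consecutive operations, the last possibly shorter. A window *offers* the pairs $(a,x)$ and $(x,b)$ for each $\langle a\,{}^{x}\,b\rangle$ in it.

Fix a window and a level $z$. For $0\le j<\nu$, consider the offered pairs whose nodes fit $h+z$ at abscissae $u<u'$ in $[20jk,(20j+19)k]$ with $u'-u<8k$. Let $\Psi_j$ be the sum of $u'-u$ over these pairs. By (4.1), $\mathrm E\,\Psi_j=O(w/k)$, so that $\Pr[\Psi_j\ge k]\le1/2$.

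The $\Psi_j$ depend on disjoint sets of variables. Hence all of them are at least $k$ with probability at most $2^{-\nu}=k^{-6}$. There are at most $k^3$ windows and at most $k$ levels. We may therefore fix $h$ so that Step 1 succeeds and so that, for every window and every level, some $\Psi_j$ is less than $k$.

*Step 3: counting.* Let $Q$ be the spiral of Step 1. Take a parse tree of its extension, and the lowest vertex of the tree which contains $Q$. This vertex splits $Q$ into two parts, one of which contains at least $(r-1)/2$ whole periods. Suppose that it is the initial part; the other case is symmetric.

Descend from the corresponding child to the first arc of $Q$. The right-hand children left aside partition the rest of the initial part into consecutive subpaths. They are generated, so each has width less than $8k$. The subpath from $x$ to $b$ is attached by an operation $\langle a\,{}^{x}\,b\rangle$, and later subpaths are attached by later operations.

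In one whole period, consider those subpaths which contain a horizontal arc of link $20j+9$, where $0\le j<\nu$. They lie in the range used for $\Psi_j$ and have total width at least $k$. By Step 2, the subpaths so obtained for all $j$ cannot all be attached within one window. Thus each of the periods contains a change of window, and these changes are distinct. It follows that $t\ge w(r-1)/2=\Omega(k^3)$, contrary to our assumption when $k$ is large. ■

4.2. *Arbitrary $(\min,+)$-circuits.* A circuit may add spans of arcs which are far apart, so it need not resemble an algorithm. We remove this freedom by a random restriction, using the parse trees of circuits familiar from [17] and [11].

Consider a circuit which computes some of the distances from $s$ for all distance matrices. Delete the gates on which no output depends. By scaling the spans up and passing to the limit, we may replace all constants by $0$. Each gate or input $e$ then computes $\min_{x\in X_e}\langle x,d\rangle$, where $X_e$ is a finite set of nonnegative integer vectors indexed by the arcs.

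Let $\operatorname{div}x(v)$ be the inflow of $x$ at the node $v$ minus the outflow. The spans $d_{ij}=\pi_j-\pi_i$ form a distance matrix for every real vector $\pi$. Using both $\pi$ and $-\pi$, we see that every vector of the output for a node $v$ has the divergence of a path from $s$ to $v$. A translate of each $X_e$ is contained in the set of an output, so all vectors in $X_e$ have the same divergence. We call the nodes at which it is nonzero the *ends* of $e$. A gate $+$ is *active* if both its operands have ends.

We can pass to minors, as long as the nodes whose distances we retain stay connected to $s$. To delete a branch, let its spans tend to $\infty$ and remove the gates which become infinite. A gate which survives has all its ends on retained branches. To contract a connected set, set the spans inside it to $0$; divergences are then added over the set. Neither operation creates an active gate or increases the number of ends of a gate.

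*Theorem 7. Suppose that a $(\min,+)$-circuit computes, for every distance matrix on the $g\times g$ grid, the shortest distance from a corner to a central node. Then, for large $g$, it has $\Omega(g^3/\log^7g)$ active gates.*

*Proof:* Let the number of active gates be $t$. We may assume $t\le g^3$.

*Restriction.* Let the corner be $(0,0)$. Divide the grid into cells of $8\times8$ nodes, ignoring incomplete cells. In cell $(i,j)$ place a *junction* at $(8i+\xi_{ij},8j+\xi_{ij})$, where the $\xi_{ij}$ are independent and uniform in $\{0,1,2\}$.

Join the junctions of cells $(i,j)$ and $(i+1,j)$ by a path along their two rows, changing rows in column $8i+5$. Join vertically adjacent junctions in the same way, with rows and columns interchanged. These paths form a subdivision of a grid of side $\lfloor g/8\rfloor$. Retain them, retain and contract the two cells containing the corner and the central node, and delete everything else.

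A node outside these two cells is deleted with probability at least $3^{-5}$. Indeed, it suffices that the $\xi$ of its cell and of the four adjacent cells all take one value which differs from both its coordinates modulo $8$. These events are independent for cells sufficiently far apart. So a gate with more than $W$ ends survives with probability $e^{-\Omega(W)}$ for large $W$. For a suitable $W=O(\log g)$, there is therefore a choice of the $\xi_{ij}$ for which every surviving operand of an active gate has at most $W$ ends.

The coarse grid has a minor $\mathcal C_k$ with $k=\Omega(g/\log g)$. To obtain it, take $2k+1$ concentric square rings around the central cell, joined on one side by $mk$ parallel lines. Contract a path from the corner into $(0,0)$ on the outermost ring, and a path from the centre into $(0,2k)$ on the innermost ring. We now have a circuit for the distance between these two nodes of $\mathcal C_k$. It has at most $t$ active gates, whose operands have at most $W$ ends each.

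*Simulation.* Take the active gates in the order of evaluation. For each of them, run the Warshall-Floyd algorithm on the set of ends of its two operands. This gives an algorithm of complexity at most $t(2W)^3$. We show that it generates every elementary path $P$ from $(0,0)$ to $(0,2k)$.

Give span $0$ to the arcs of $P$ and span $1$ to all other arcs. Some vector of the output is then supported on $P$, and its divergence forces it to be the incidence vector of $P$. Tracing its formation backwards gives a tree of gates, each with a set of arcs of $P$. At a gate $\min$ the set is that of one operand. At a gate $+$ it is the disjoint union of the sets of the operands. The ends of each gate in the tree are exactly the endpoints of the maximal subpaths in its set.

By induction, these maximal subpaths are generated once the operations for that gate and for the earlier gates have been performed. At a gate $+$ which is not active, one operand has the empty set. At an active gate, each maximal subpath is a concatenation of subpaths already generated, whose endpoints are ends of the operands. The Warshall-Floyd algorithm on these ends generates every such concatenation.

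Theorem 6 now gives $t(2W)^3=\Omega(k^3/\log k)$, as required. ■

4.3. *A lower bound for every network.* Define
$$\gamma(G)=\max\sum_i g_i^3,\tag{4.2}$$
the maximum being taken over all families of node-disjoint connected subgraphs $G_i$ such that $G_i$ has a $g_i\times g_i$ grid as a minor, with $g_i\ge1$. Clearly $n\le\gamma(G)\le n^{3/2}$, and the upper value is attained by the square grid.

*Theorem 8. For every network $G$ and every source, every valid $(\min,+)$-circuit has size $\Omega(\gamma(G)/\log^7n)$.*

*Proof:* Take a family attaining (4.2). Its members with $g_i$ below any fixed constant contribute $O(n)$, and the circuit has at least $n-1$ distinct outputs. So we need only consider the members with large $g_i$. Number them in nondecreasing order of the least number of branches on a path from $s$ to them.

Let $P_i$ be a path from $s$ to $G_i$ with fewest branches. It meets $G_i$ only at its last node, and it meets no $G_j$ with $j>i$. Retain only $P_i$ and $G_i$. Since $G_i$ is connected, we can reduce it to its grid without deleting any node, and then contract $P_i$ into the grid node at which it ends. That node is a corner of a subgrid of side at least $g_i/2$. By Theorem 7, $\Omega(g_i^3/\log^7n)$ gates are active in the resulting circuit for this subgrid.

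Consider the first operand of such a gate, in the original circuit. All its ends lie on $P_i$ or in $G_i$. They do not all lie on $P_i$, for its divergence would then vanish after the contraction. Hence $i$ is the largest index for which $G_i$ contains an end of this operand. The gates counted for different $i$ are therefore distinct. ■

4.4. *A matching algorithm.* We use three known facts. The constants in the first two depend only on the excluded minor.

(i) A planar graph of treewidth $w$ has a grid minor of side $\Omega(w)$ [18]. The same holds for graphs excluding any fixed minor [19].

(ii) A simple graph excluding a fixed minor has at most $c$ times as many branches as nodes, for a constant $c$ [20].

(iii) A graph of treewidth $w$ has a set of at most $w+1$ nodes whose removal leaves only components with at most half the nodes.

The algorithm below is ordinary nested dissection, and the use of (ii) in its analysis follows Gilbert and Tarjan [21].

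*Theorem 9. For every planar network $G$ and every source, there is a valid algorithm of complexity $O(\gamma(G)\log^4n)$. The same holds for networks excluding any fixed minor, with a constant depending on that minor.*

*Proof:* Start from the set of all nodes. From each connected piece $Z$ remove a nonempty separator $S_Z$ given by (iii), and take the components as the children of $Z$. Add $s$ to the first separator. The depth is $D=O(\log n)$. Pieces of the same depth are disjoint, so (i) gives
$$\sum_Z|S_Z|^3=O(D\gamma(G)).\tag{4.3}$$

Number the nodes so that $S_Z$ comes after the rest of $Z$, and so that $s$ is last. Let $\partial Z$ be the set of nodes outside $Z$ which are adjacent to $Z$. They lie in separators of ancestors of $Z$. For $v\in S_Z$, let $L(v)$ consist of the nodes of $S_Z\cup\partial Z$ numbered after $v$. If a path joins $v$ to a higher node $i$ through nodes lower than $v$, then $i\in L(v)$.

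The algorithm has two stages.

1. For increasing $v$, perform $\langle i\,{}^{v}\,j\rangle$ for all $i,j\in L(v)$.
2. For decreasing $v$, perform $\langle s\,{}^{i}\,v\rangle$ for all $i\in L(v)$.

The first stage generates every elementary path whose inner nodes are lower than both its endpoints; split the path at its highest inner node and use induction. The second stage then generates every elementary path from $s$ to $v$; split it at the last node higher than $v$, unless that node is $s$. So the algorithm is valid.

Its complexity is $O\bigl(\sum_Z(|S_Z|+|\partial Z|)^3\bigr)$. Fix a piece $A$ and a greater depth. For the pieces $Z\subset A$ of that depth, put $b_{Z,A}=|\partial Z\cap S_A|$, which is at most $|S_A|$. Contract those $Z$ with $b_{Z,A}\ge2c$, and apply (ii) to the bipartite graph which they form with $S_A$. The sum $b$ of their values satisfies $b\le b/2+c|S_A|$. Hence, over all the pieces considered,
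$$\sum_Zb_{Z,A}^3=O(|S_A|^3+|A|).$$
Moreover, $|\partial Z|^3\le D^2\sum_Ab_{Z,A}^3$, the sum being taken over the ancestors $A$ of $Z$. Summing over $A$ and over the depths, and using (4.3), we obtain $\sum_Z|\partial Z|^3=O(D^4\gamma(G))$. ■

By Theorems 8 and 9, this algorithm is optimal among all valid $(\min,+)$-circuits within a factor $O(\log^{11}n)$, on every planar network and for every source. By §2, an algorithm which decides reachability is already valid, so Theorem 8 applies to it. On the square grid, reachability therefore requires $\Omega(n^{3/2}/\log^7n)$ triple-operations, but only $O(n\log^4n)$ monotone gates.

*Remark 3.* The lower bounds for circuits use direction-dependent negative spans, in the argument on divergences in §4.2. For triple-operations, nonnegative spans suffice, as in [1, Theorem 5]. Whether Theorem 8 holds for $(\min,+)$-circuits which are required to be correct only on nonnegative spans is left open.

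### References

[1] M. Nakamori and M. Iri, "'Optimal' Algorithms for the All-Shortest-Path Problem on a Network," *RIMS Kôkyûroku* 215 (1974).

[2] S. Warshall, "A Theorem on Boolean Matrices," *J. ACM* 9 (1962), 11-12.

[3] R. W. Floyd, "Algorithm 97: Shortest Path," *Comm. ACM* 5 (1962), 345.

[4] A. George, "Nested Dissection of a Regular Finite Element Mesh," *SIAM J. Numer. Anal.* 10 (1973), 345-363.

[5] R. J. Lipton, D. J. Rose and R. E. Tarjan, "Generalized Nested Dissection," *SIAM J. Numer. Anal.* 16 (1979), 346-358.

[6] R. E. Tarjan, "Fast Algorithms for Solving Path Problems," *J. ACM* 28 (1981), 594-614.

[7] A. J. Hoffman, M. S. Martin and D. J. Rose, "Complexity Bounds for Regular Finite Difference and Finite Element Grids," *SIAM J. Numer. Anal.* 10 (1973), 364-369.

[8] A. Agrawal, P. Klein and R. Ravi, "Cutting Down on Fill Using Nested Dissection: Provably Good Elimination Orderings," *Graph Theory and Sparse Matrix Computation*, pp. 31-55, Springer, New York, 1993.

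[9] D. Eppstein, "Lower Bounds for Non-Adaptive Shortest Path Relaxation," arXiv:2305.09230.

[10] J. Hu and L. Kozma, "Non-Adaptive Bellman-Ford: Yen's Improvement Is Optimal," arXiv:2402.10343.

[11] S. Jukna, "Lower Bounds for Tropical Circuits and Dynamic Programs," *Theory Comput. Syst.* 57 (2015), 160-194.

[12] J. Fakcharoenphol and S. Rao, "Planar Graphs, Negative Weight Edges, Shortest Paths, and Near Linear Time," *J. Comput. System Sci.* 72 (2006), 868-889.

[13] S. Mozes and C. Wulff-Nilsen, "Shortest Paths in Planar Graphs with Real Lengths in $O(n\log^2n/\log\log n)$ Time," arXiv:0911.4963.

[14] G. F. Italiano, A. Karczmarz, J. Łącki and P. Sankowski, "Decremental Single-Source Reachability in Planar Digraphs," arXiv:1705.11163.

[15] M. S. Paterson, "Complexity of Monotone Networks for Boolean Matrix Product," *Theoret. Comput. Sci.* 1 (1975), 13-20.

[16] R. J. Lipton and R. E. Tarjan, "A Separator Theorem for Planar Graphs," *SIAM J. Appl. Math.* 36 (1979), 177-189.

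[17] M. Jerrum and M. Snir, "Some Exact Complexity Results for Straight-Line Computations over Semirings," *J. ACM* 29 (1982), 874-897.

[18] N. Robertson, P. Seymour and R. Thomas, "Quickly Excluding a Planar Graph," *J. Combin. Theory Ser. B* 62 (1994), 323-348.

[19] E. D. Demaine and M. Hajiaghayi, "Linearity of Grid Minors in Treewidth with Applications through Bidimensionality," *Combinatorica* 28 (2008), 19-36.

[20] W. Mader, "Homomorphieeigenschaften und mittlere Kantendichte von Graphen," *Math. Ann.* 174 (1967), 265-268.

[21] J. R. Gilbert and R. E. Tarjan, "The Analysis of a Nested Dissection Algorithm," *Numer. Math.* 50 (1987), 377-404.
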